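\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}

\title{Gaussian elimination corrects a minority of arbitrarily bad pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Gaussian elimination (GE) is used for low rank approximation, the pivot is often smaller than the largest available entry. Townsend bounded the entry growth caused by such pivoting mistakes. We find its true dependence on the mistakes. For every sequence of $k$ pivot qualities, the worst growth after $k$ steps is given by an explicit linear program, up to a factor that depends only on $k$. Consequently, a set of pivots can be made arbitrarily bad while this growth stays bounded if and only if the set contains at most half of the last $\ell$ pivots, for every $\ell$. If one half is replaced by a smaller fraction, then the growth is quasi-polynomial in $k$. When all pivots have quality at least $\beta$, the worst growth is $k^{\frac18\log_2k+O(\log\log k)}\beta^{-\frac12\log_2k+O(1)}$, uniformly in $\beta$.
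\end{abstract}

\section{Introduction}
Gaussian elimination (GE) serves two purposes. Run to completion it solves linear systems~\cite{Higham}, and stopped after $k$ steps it gives a rank $k$ approximation to a matrix or a function~\cite{Bebendorf,TT}. In both cases one starts from $A^{(0)}=A$. Step $r$ chooses a nonzero entry $A^{(r-1)}_{ij}$, the \emph{pivot}, and forms
\[
A^{(r)}=A^{(r-1)}-A^{(r-1)}_{:,j}A^{(r-1)}_{i,:}\Big/A^{(r-1)}_{ij}.
\]
Complete pivoting asks for a pivot of largest absolute value. Finding one is expensive, so practical codes inspect part of the matrix and accept a smaller entry. Townsend~\cite{Townsend} called this a \emph{pivoting mistake}, and proved a bound on the entries of $A^{(k)}$ in which the influence of a mistake fades as further steps are taken. That bound tends to infinity as soon as any one pivot becomes very bad, and it was not accompanied by a lower bound.

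Here we determine how much GE corrects. There are three main findings: (1) for arbitrary pivot qualities, the worst growth is the exponential of the value of a linear program, up to a factor independent of the qualities (Theorem~\ref{thm:exact}); (2) up to half of the pivots can be arbitrary nonzero entries, and a counting condition says exactly which ones (Theorem~\ref{thm:ballot}); and (3) if the arbitrary pivots form a fraction $\theta<1/2$ of every final stretch of steps, then the growth is quasi-polynomial. The upper and lower bounds on its logarithm agree asymptotically up to a factor $1-\theta$ (Theorems~\ref{thm:upper} and~\ref{thm:two}). All results concern exact arithmetic.

\section{Growth factors and pivot quality}\label{sec:setup}
Matrices may be real or complex, and rectangular. We write $\|A\|_{\max}$ for the largest absolute value of an entry and $\log$ for the natural logarithm. The first two quantities below are taken from~\cite{Townsend}.

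\begin{definition}[Growth and quality]
The intermediate growth factor is $\rho_k(A)=\|A^{(k)}\|_{\max}/\|A\|_{\max}$. The quality of the $r$th pivot is its absolute value divided by $\|A^{(r-1)}\|_{\max}$. For $0<\beta_1,\ldots,\beta_k\le1$, we let $G(\beta_1,\ldots,\beta_k)$ be the supremum of $\rho_k(A)$ over all matrices and all choices of pivots such that the $r$th pivot has quality at least $\beta_r$.
\end{definition}

Without mistakes, Wilkinson~\cite{Wilkinson} bounded the growth for $n\times n$ matrices by $2n^{\frac14\log n+\frac12}$. Bisain, Edelman, and Urschel~\cite{BEU} lowered this to $n^{0.2079\log n+0.91}$, and Shah and Urschel~\cite{SU} proved a quasi-polynomial lower bound with leading exponent $\frac1{16}\log_2n$. With mistakes, the main theorem of~\cite{Townsend} is
\begin{equation}\label{eq:townsend}
\rho_k(A)\le 2(\beta_k+\beta_k^{-1})\,\beta_1^{-2}\prod_{r=2}^{k-1}\beta_r^{-1/(k-r)}\;k^{\frac14\log k+\frac12}.
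\end{equation}
In related work, Melgaard and Gu~\cite{MG} prove a bound of Wilkinson's type for a randomized pivot search, and Gilles~\cite{Gilles} bounds the smallest of the residuals $\|A^{(r)}\|_{\max}$ when all qualities exceed a fixed threshold.

It is convenient to count steps from the end. We say that step $r$ has \emph{age} $j=k+1-r$, and put
\[
a_j=\log(1/\beta_{k+1-j}),\qquad 1\le j\le k.
\]
For upper bounds we may assume that $\|A\|_{\max}=1$ and $A^{(k)}\ne0$. Let $S_k$ be the $(k+1)\times(k+1)$ submatrix of $A$ on the rows and columns of the $k$ pivots, in order, followed by those of a largest entry of $A^{(k)}$. Let $S_{j-1}$ be the Schur complement of the $(1,1)$ entry of $S_j$, and let $p_j$ be the absolute value of that entry. Thus $S_j$ is invertible of order $j+1$, the step of age $j$ takes $S_j$ to $S_{j-1}$, and
\begin{equation}\label{eq:reduce}
\|S_k\|_2\le k+1,\qquad |S_0|=\rho_k(A),\qquad p_j\ge e^{-a_j}\|S_j\|_{\max}.
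\end{equation}
We will follow the number $N_j(t)$ of singular values of $S_j$ that are strictly larger than $e^t$.

\begin{lemma}\label{lem:count}
For $1\le j\le k$ we have $|N_{j-1}(t)-N_j(t)|\le1$ for all $t$, and
\[
\int_{-\infty}^\infty\bigl(N_{j-1}(t)-N_j(t)+\one[t<\tau]\bigr)\,dt=\tau-\log p_j,\qquad \tau\in\mathbb R.
\]
\end{lemma}
\begin{proof}
The matrices $S_j$ and $0\oplus S_{j-1}$ differ by a matrix of rank one, which gives the first claim. The integrand vanishes for $t\le T$ if $T$ is sufficiently negative. For such $T$ we have $\int_T^\infty N_j=\log|\det S_j|-(j+1)T$, and likewise for $j-1$. Now use $|\det S_j|=p_j|\det S_{j-1}|$.
\end{proof}

The determinant identity is the basis of Wilkinson's argument. Combining it with the low rank difference between Schur complements, and with linear programming, is an idea from~\cite{BEU}. What we add is a separate account of each level $t$, which turns out to lose nothing.

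\section{The exact cost of pivoting mistakes}\label{sec:exact}
The following vectors record the ways in which $N_j(t)$ can pass from $0$ at $j=k$ to $1$ at $j=0$.

\begin{definition}[Patterns]
A \emph{pattern} of length $J\le k$ is a vector $c\in\{0,1,2\}^k$ such that $c_J=1$, $c_j=0$ for $j>J$, and
\[
c_1+\cdots+c_\ell\le\ell\quad(1\le\ell<J),\qquad c_1+\cdots+c_J=J.
\]
A vector $w\in[0,\infty)^k$ is \emph{admissible} if $w\cdot c\ge1$ for every pattern $c$. For $a\in[0,\infty)^k$ we set
\begin{equation}\label{eq:Phi}
\Phi(a)=\max\Bigl\{\sum_cy_c:\ y_c\ge0,\ \sum_cy_c\,c\le a\Bigr\}=\min\{w\cdot a:\ w\text{ admissible}\}.
\end{equation}
\end{definition}

The sums run over all patterns, the vector inequality is entrywise, and the two expressions agree by linear programming duality. To construct extremal matrices we need the following form of a theorem of Thompson~\cite{Thompson}. We include its short proof.

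\begin{lemma}\label{lem:border}
Let $S'$ be a real $j\times j$ matrix with singular values $\sigma_1'\ge\cdots\ge\sigma_j'>0$. Let $\sigma_1\ge\cdots\ge\sigma_{j+1}>0$ satisfy $\sigma_i'\ge\sigma_{i+1}$ for $i\le j$ and $\sigma_i\ge\sigma'_{i+1}$ for $i<j$. Then $S'$ is the Schur complement of the nonzero $(1,1)$ entry of a real matrix $S$ with singular values $\sigma_1,\ldots,\sigma_{j+1}$.
\end{lemma}
\begin{proof}
We use the converse of the interlacing theorem~\cite[Sec.~4.3]{HJ}: if a real symmetric matrix $H$ has eigenvalues $\lambda_i$ and $\lambda_1'\ge\lambda_1\ge\lambda_2'\ge\cdots\ge\lambda_n'\ge\lambda_n$, then $H+zz^T$ has eigenvalues $\lambda_i'$ for some real vector $z$.

Put $\mu_i=1/\sigma_{j+2-i}$ and $\nu_i=1/\sigma'_{j+1-i}$. The hypotheses say that $\mu_i\ge\nu_i$ and $\nu_i\ge\mu_{i+2}$. Hence the numbers $\xi_i=\max(\nu_i,\mu_{i+1})$ satisfy
\[
\xi_1\ge\nu_1\ge\xi_2\ge\cdots\ge\xi_j\ge\nu_j,\qquad \mu_1\ge\xi_1\ge\mu_2\ge\cdots\ge\xi_j\ge\mu_{j+1}>0.
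\]
Let $B=(S')^{-1}$. Taking $H=BB^T$, we can prepend a column to $B$ to get a matrix $F$ with singular values $\xi_i$. Taking $H=F^TF$, we can prepend a row to $F$ to get a matrix $Z$ with singular values $\mu_i$. Then $S=Z^{-1}$ has $S_{11}=\det B/\det Z\ne0$, and its Schur complement is $B^{-1}$.
\end{proof}

\begin{theorem}\label{thm:exact}
For all $k\ge1$ and $0<\beta_1,\ldots,\beta_k\le1$,
\begin{equation}\label{eq:exact}
\Phi(a)\le\log G(\beta_1,\ldots,\beta_k)\le\log(k+1)+\Phi\bigl(a_1+\log2,\ldots,a_k+\log(k+1)\bigr).
\end{equation}
The lower bound holds already for real orthogonal matrices of order $k+1$. In particular,
\begin{equation}\label{eq:sandwich}
e^{\Phi(a)}\le G(\beta_1,\ldots,\beta_k)\le(k+1)\,(k+1)!\;e^{\Phi(a)}.
\end{equation}
\end{theorem}
\begin{proof}
For the upper bound, define
\[
c_j(t)=N_{j-1}(t)-N_j(t)+\one[N_j(t)\ge1]\in\{0,1,2\}.
\]
Lemma~\ref{lem:count} with $\tau=\log\|S_j\|_2$, together with~\eqref{eq:reduce}, gives
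\begin{equation}\label{eq:budget}
\int_{-\infty}^\infty c_j(t)\,dt=\log\bigl(\|S_j\|_2/p_j\bigr)\le a_j+\log(j+1).
\end{equation}
Consider a level $t$ with $\log\|S_k\|_2\le t<\log|S_0|$. Then $N_k(t)=0$ and $N_0(t)=1$. Let $J$ be the least index with $N_J(t)=0$, so that $N_{J-1}(t)=1$ and $c_J(t)=1$. For $\ell<J$ we have
\[
c_1(t)+\cdots+c_\ell(t)=1-N_\ell(t)+\ell\le\ell,
\]
with equality when $\ell=J-1$. Therefore $(c_1(t),\ldots,c_J(t),0,\ldots,0)$ is a pattern. Let $y_c$ be the measure of the set of levels that produce the pattern $c$. Since every $c_j(t)$ is nonnegative, \eqref{eq:budget} shows that $\sum_cy_cc_j\le a_j+\log(j+1)$. Also, $\sum_cy_c\ge\log|S_0|-\log\|S_k\|_2$. This proves the upper bound in~\eqref{eq:exact}.

For the lower bound, let $y$ attain the maximum in~\eqref{eq:Phi}. For a pattern $c$ of length $J$, put $N_j^c=1+j-(c_1+\cdots+c_j)$ for $0\le j<J$ and $N_j^c=0$ for $J\le j\le k$. The definition of a pattern gives
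\[
0\le N^c_j\le j+1,\qquad |N^c_{j-1}-N^c_j|\le1,\qquad c_j=N^c_{j-1}-N^c_j+\one[N^c_j\ge1].
\]
Define
\[
x_{j,i}=\sum_cy_c\,\one[N_j^c\ge i],\qquad 0\le j\le k,\quad 1\le i\le j+1.
\]
These numbers are nonincreasing in $i$, and they satisfy $x_{j-1,i}\ge x_{j,i+1}$ and $x_{j,i}\ge x_{j-1,i+1}$. Starting from $S_0=e^{x_{0,1}}=e^{\Phi(a)}$, Lemma~\ref{lem:border} produces real matrices $S_1,\ldots,S_k$ such that $S_j$ has singular values $e^{x_{j,i}}$ and Schur complement $S_{j-1}$. Since $\sum_ix_{j,i}=\sum_cy_cN_j^c$, their pivots satisfy
\[
\log\bigl(\|S_j\|_2/p_j\bigr)=x_{j,1}+\sum_ix_{j-1,i}-\sum_ix_{j,i}=\sum_cy_cc_j\le a_j.
\]
As $\|S_j\|_{\max}\le\|S_j\|_2$, the pivot of age $j$ has quality at least $e^{-a_j}$. All $x_{k,i}$ are zero, so $A=S_k$ is orthogonal. Hence $\|A\|_{\max}\le1$ and $\rho_k(A)\ge e^{\Phi(a)}$.

Finally, patterns have integer entries, so replacing each $w_j$ by $\min(w_j,1)$ preserves admissibility. The minimum in~\eqref{eq:Phi} is therefore attained with all $w_j\le1$, and using this $w$ in~\eqref{eq:exact} gives~\eqref{eq:sandwich}.
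\end{proof}

The only loss in the proof is the comparison between two norms. If growth and quality for matrices of order $k+1$ are both measured with $\|\cdot\|_2$, then the proof shows that the worst growth equals $e^{\Phi(a)}$. The theorem also identifies every possible set of exponents in a bound such as~\eqref{eq:townsend}.

\begin{corollary}\label{cor:exponents}
Let $w\in[0,\infty)^k$. There is a constant $C$ such that $G(\beta_1,\ldots,\beta_k)\le C\prod_{j=1}^k\beta_{k+1-j}^{-w_j}$ for all $\beta_1,\ldots,\beta_k$ if and only if $w$ is admissible.
\end{corollary}
\begin{proof}
Sufficiency follows from~\eqref{eq:Phi} and~\eqref{eq:sandwich}. If $w\cdot c<1$ for a pattern $c$, then take $a=sc$ and let $s\to\infty$. The left side is at least $e^s$, while the right side is $Ce^{s\,w\cdot c}$.
\end{proof}

One family of exponents will be used repeatedly. For $\kappa>0$, let
\begin{equation}\label{eq:weights}
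w_1=\max(1,\kappa),\qquad w_g=\kappa\log\frac g{g-1}\quad(g\ge2).
\end{equation}
This sequence decreases, $(g-1)w_g$ increases to $\kappa$, and $w_1+\cdots+w_k=w_1+\kappa\log k$.

\begin{lemma}\label{lem:weights}
Let $J\ge2$ and $1/2\le\zeta<1$. If $0\le z_g\le2$ and $\sum_{g=1}^Jz_g\ge2(1-\zeta)J$, then $\sum_{g=1}^Jw_gz_g\ge2\kappa\log(1/\zeta)$.
\end{lemma}
\begin{proof}
The weighted sum is at least $\int_0^Jz_{\lceil y\rceil}\,\kappa/\max(y,1)\,dy$. The function $\kappa/\max(y,1)$ is positive and nonincreasing. Among densities between $0$ and $2$ with mass at least $2(1-\zeta)J$, the integral is thus smallest for the density $2$ on $[\zeta J,J]$. Since $\zeta J\ge1$, its value there is $2\kappa\log(1/\zeta)$.
\end{proof}

\subsubsection*{Example 1}
For $k=3$ the patterns are $(1,0,0)$, $(1,1,0)$, $(1,1,1)$, and $(0,2,1)$, so $\Phi(a)=a_1+\min(a_2/2,a_3)$. Up to an absolute constant, the worst growth is
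\[
\beta_3^{-1}\min\bigl(\beta_2^{-1/2},\beta_1^{-1}\bigr),
\]
whereas~\eqref{eq:townsend} gives $\beta_3^{-1}\beta_2^{-1}\beta_1^{-2}$. Either of the first two pivots can be arbitrarily bad, provided that the other is good.

\subsubsection*{Example 2}
Let $\beta_r=\beta$ for all $r$. As $\beta\to0$, the worst growth has order $\beta^{-\phi_k}$, where $\phi_k=\Phi(1,\ldots,1)$. We have
\[
\tfrac12+\tfrac12\lfloor\log_2(k+1)\rfloor\le\phi_k\le1+\tfrac12\log_2k.
\]
For the upper bound, Lemma~\ref{lem:weights} with $\zeta=1/2$ shows that~\eqref{eq:weights} is admissible when $\kappa=1/\log4$. For the lower bound, take $y_c=1$ for the pattern of length $1$. For $2\le i\le\log_2(k+1)$, take $y_c=1/2$ for the pattern of length $2^i-1$ that has $c_j=2$ for $2^{i-1}\le j\le2^i-2$. These patterns have disjoint supports. The exponent of $1/\beta$ in~\eqref{eq:townsend} is $\log k+O(1)$, and the true exponent is $(0.7213\ldots)\log k+O(1)$.

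\section{Half of the pivots can be arbitrary}
In Example~1 some mistakes have bounded effect however severe they are. We can say exactly when this happens.

\begin{theorem}\label{thm:ballot}
Fix $k\ge1$, $0<\beta\le1$, and $W\subseteq\{1,\ldots,k\}$. Allow the pivots with age in $W$ to be arbitrary nonzero entries, and require the others to have quality at least $\beta$. Then $\rho_k(A)$ is bounded, over all matrices and all such pivots, if and only if
\begin{equation}\label{eq:ballot}
|W\cap[1,\ell]|\le\ell/2,\qquad 1\le\ell\le k.
\end{equation}
\end{theorem}
\begin{proof}
A pattern of length $J$ that is supported in $W$ satisfies $J=\sum_jc_j\le2|W\cap[1,J]|-1$. If~\eqref{eq:ballot} holds, then there is no such pattern. The indicator vector of the complement of $W$ is then admissible, and Corollary~\ref{cor:exponents} gives a bound that does not involve the pivots with age in $W$.

Otherwise, let $J$ be the least $\ell$ for which~\eqref{eq:ballot} fails. Then $J\in W$ and $|W\cap[1,J]|=(J+1)/2$. The vector $c$ that equals $1$ at $J$, $2$ on $W\cap[1,J-1]$, and $0$ elsewhere is a pattern. Theorem~\ref{thm:exact} with $a=sc$ gives growth at least $e^s$ for every $s>0$, with no mistakes at ages outside $W$.
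\end{proof}

For instance, the first $\lfloor k/2\rfloor$ pivots may be arbitrary, but the first $\lfloor k/2\rfloor+1$ may not. This is a statement about $A^{(k)}$. Entries can be arbitrarily large immediately after a bad pivot, so it does not imply backward stability.

\section{A minority of bad pivots causes quasi-polynomial growth}
The factor that depends on $k$ in~\eqref{eq:sandwich} is large. We now give a much smaller one when~\eqref{eq:ballot} holds with room to spare. The gain comes from the fact that only a few singular values of $S_j$ can be much larger than $\sqrt j\,\|S_j\|_{\max}$.

\begin{theorem}\label{thm:upper}
Let $0\le\theta<1/2$, $\gamma=\theta/(1-\theta)$, and $0<\eta<1-\gamma$. Define $w_g$ by~\eqref{eq:weights}, where
\[
\kappa=\frac1{2\log(1/\zeta)},\qquad \zeta=\frac{1+\gamma}2+\frac\eta4.
\]
Let $W\subseteq\{1,\ldots,k\}$ satisfy $|W\cap[1,\ell]|\le\theta\ell$ for $1\le\ell\le k$, and let $j_1<\cdots<j_K$ be the ages outside $W$. If $k$ GE steps are performed on $A$ with pivot qualities $\beta_1,\ldots,\beta_k$, then
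\[
\log\rho_k(A)\le\sum_{g=1}^Kw_g\Bigl(a_{j_g}+\log\frac5{\sqrt\eta}\Bigr)+\frac\kappa4\Bigl(1+\frac\gamma{1-\eta}\Bigr)(\log^2k+6)+\log(k+1).
\]
\end{theorem}
\begin{proof}
Put $j_{K+1}=k+1$, and let $b_g=j_g-g$ be the number of elements of $W$ below $j_g$. From $b_g\le\theta(j_g-1)$ we obtain
\[
b_g\le\gamma(g-1),\qquad j_1=1,\qquad j_g+1\le2g.
\]
Call an index $g\le K$ \emph{shadowed} if $b_h-b_g\ge(1-\eta)(h-g)$ for some $g<h\le K+1$. These indices belong to steps that come soon after steps with age in $W$. With $M_g=\|S_{j_g}\|_{\max}$, set
\[
e^{\tau_g}=\begin{cases}2g\,M_g,& g\text{ shadowed},\\ \sqrt{8g/\eta}\;M_g,&\text{otherwise},\end{cases}
\]
and define, for this proof,
\[
n_g(t)=N_{j_g}(t),\qquad c_g(t)=N_{j_g-1}(t)-n_g(t)+\one[t<\tau_g].
\]
The Frobenius norm of $S_{j_g}$ is at most $2gM_g$. Therefore, for $t\ge\tau_g$,
\begin{equation}\label{eq:few}
n_g(t)\le\frac{\eta g}2\,e^{-2(t-\tau_g)},\qquad\text{and $n_g(t)=0$ if $g$ is shadowed or $g=1$}.
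\end{equation}

\emph{Step 1: the integral of $c_g$.} Let $t_0=\log(k+1)$. We claim that
\begin{equation}\label{eq:budget2}
\int_{t_0}^\infty c_g(t)\,dt\le\tau_g-\log p_{j_g}.
\end{equation}
If $t_0\le\tau_g$, this follows from Lemma~\ref{lem:count}, because $c_g(t)\ge0$ for $t<\tau_g$. If $t_0>\tau_g$, then $c_g(t)\le\min(1,N_{j_g-1}(t))$ for $t\ge t_0$. In that case~\eqref{eq:budget2}, whose right side is positive, follows from
\[
\|S_{j_g-1}\|_2\le j_g\bigl(M_g+M_g^2/p_{j_g}\bigr)\le4gM_g^2/p_{j_g}\le e^{2\tau_g}/p_{j_g}.
\]

\emph{Step 2: a bound for each level.} Fix $t\ge t_0$ and suppress it in the notation. Call $g\le K$ \emph{low} if $\tau_g\le t$. We also regard $K+1$ as low, with $n_{K+1}=c_{K+1}=0$. Every low index $h$ satisfies $n_h+c_h=N_{j_h-1}$; for $h=K+1$ this is because $N_k=0$. Every other index satisfies $0\le c_g\le2$.

We claim that consecutive low indices $g<h$ satisfy
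\begin{equation}\label{eq:gap}
\sum_{i=g+1}^hw_ic_i\ge w_gn_g-w_hn_h-w_ge^{-2(t-\tau_g)}.
\end{equation}
The left side is at least $w_hc_h\ge-w_hn_h$, which settles the case $n_g=0$. Otherwise, \eqref{eq:few} shows that $g\ge2$ and that $g$ is not shadowed. The integer $u=h-g-1-(b_h-b_g)$ then satisfies $u+1>\eta(h-g)$, and in particular $u\ge0$. Each of the $b_h-b_g$ steps with age in $W$ between $j_g$ and $j_h$ raises the count $N$ by at most one. Since the weights decrease,
\[
\sum_{i=g+1}^hw_ic_i\ge w_h\sum_{i=g+1}^hc_i\ge w_h(n_g-n_h+u).
\]
Using $(g-1)w_g\le(h-1)w_h$, then~\eqref{eq:few} and $g/2\le g-1$, we also have
\[
(w_g-w_h)n_g\le w_h\frac{h-g}{g-1}\,n_g\le w_h(u+1)e^{-2(t-\tau_g)}\le w_hu+w_ge^{-2(t-\tau_g)}.
\]
The last two displays prove~\eqref{eq:gap}.

Let $J$ be the least low index, and put $z=N_{j_J-1}$. Summing~\eqref{eq:gap} over consecutive low indices gives
\begin{equation}\label{eq:level}
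\sum_{g=1}^Kw_g\Bigl(c_g+\one[t\ge\tau_g]\,e^{-2(t-\tau_g)}\Bigr)\ge w_Jz+\sum_{g<J}w_gc_g\ge0.
\end{equation}
Suppose now that $t<\log\rho_k(A)$, so that $N_0=1$. We show that the middle expression in~\eqref{eq:level} is at least $1$. If $J=1$, then $z=1$ and $w_1\ge1$. If $J\ge2$, then following the count from $S_{j_J-1}$ to $S_0$ gives
\[
z+\sum_{g<J}c_g\ge J-b_J\ge(1-\gamma)J.
\]
Moreover, $z\le n_J+1\le1+\eta J/2$. Hence
\[
\min(z,2)+\sum_{g<J}c_g\ge(1-\gamma-\eta/2)J=2(1-\zeta)J,
\]
and Lemma~\ref{lem:weights} gives the lower bound $2\kappa\log(1/\zeta)=1$.

We integrate~\eqref{eq:level} over $t\ge t_0$. By~\eqref{eq:budget2}, \eqref{eq:reduce}, and $\sqrt{8e}<5$,
\begin{equation}\label{eq:almost}
\begin{aligned}
\log\rho_k(A)-t_0&\le\sum_{g=1}^Kw_g\bigl(\tau_g-\log p_{j_g}+\tfrac12\bigr)\\
&\le\sum_{g=1}^Kw_g\Bigl(a_{j_g}+\log\frac5{\sqrt\eta}\Bigr)+\frac12\sum_{g=1}^Kw_g\log g+\frac12\sum_{g\text{ shadowed}}w_g\log g.
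\end{aligned}
\end{equation}

\emph{Step 3: the shadowed indices.} Let $\gamma'=\gamma/(1-\eta)<1$. For each $\ell\le K$, at most $\gamma'\ell$ indices in $[1,\ell]$ are shadowed. To see this, cover them from left to right by disjoint intervals $[g,h)$, where $g$ is the least uncovered shadowed index in $[1,\ell]$ and $h$ is as in the definition. If the last interval is $[g,H)$, then the total length is at most $b_H/(1-\eta)\le\gamma'(H-1)$. This suffices when $H-1\le\ell$. Otherwise, the last interval contains $H-1-\ell$ indices beyond $\ell$, and removing them leaves at most $\gamma'\ell$.

The function $\psi(y)=(\log y)/(y-1)$, with $\psi(1)=1$, is decreasing, and $w_g\log g\le\kappa\psi(g)$. Furthermore,
\[
\sum_{g=1}^k\psi(g)\le1+\int_1^k\frac{\log y}y\,dy+\int_1^\infty\frac{\log y}{y(y-1)}\,dy=1+\frac{\log^2k}2+\frac{\pi^2}6\le\frac{\log^2k+6}2.
\]
By summation by parts, the sum of $\psi$ over the shadowed indices is at most $\gamma'$ times this bound. Substituting into~\eqref{eq:almost} completes the proof.
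\end{proof}

With $W=\emptyset$, $\theta=0$, and $\eta=1/10$, Theorem~\ref{thm:upper} gives
\[
\rho_k(A)\le51\,\beta_k^{-1}\prod_{r=1}^{k-1}\beta_r^{-0.776/(k-r)}\;k^{0.194\log k+3.15}
\]
for every sequence of qualities. Compared with~\eqref{eq:townsend}, every quality except the last has a smaller exponent. The coefficient $0.194$ is also smaller than those in~\cite{Wilkinson} and~\cite{BEU}, where no mistakes are allowed. As $\eta\to0$ the constant $0.776$ decreases to $1/\log4$, which is optimal by Example~2.

\section{Quasi-polynomial growth is attained}
Let $G_k(\beta,\theta)$ be the supremum of $\rho_k(A)$ over all matrices and pivots such that, for every $\ell\le k$, at most $\theta\ell$ of the last $\ell$ pivots have quality below $\beta$. By Theorem~\ref{thm:ballot}, it is finite for $\theta\le1/2$, and infinite for large $k$ if $\theta>1/2$.

\begin{theorem}\label{thm:two}
Let $0\le\theta<1/2$. There is a constant $C_\theta$ such that, for all $k\ge3$ and $0<\beta\le1$,
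\[
\frac{\log^2k+4\lambda\log k}{8\log(2-2\theta)}-R\;\le\;\log G_k(\beta,\theta)\;\le\;\frac{(1-\theta)^{-1}\log^2k+4\lambda\log k}{8\log(2-2\theta)}+R,
\]
where $\lambda=\log(1/\beta)$ and $R=C_\theta(\lambda+\log k\log\log k)$. The lower bound holds for real matrices.
\end{theorem}

The plan of repeatedly enlarging a matrix while controlling its norm, by means of a random leading block with large pivots, is that of Shah and Urschel~\cite{SU}. Our leading block is a product of banded triangular matrices in which each pivot is created by the steps just before it. This keeps the initial entries small.

We use Hoeffding's inequality and two other standard estimates. First, for real $L\times L$ matrices $Z_i$ and independent random signs $\varepsilon_i$,
\begin{equation}\label{eq:tropp}
\mathbb P\Bigl(\Bigl\|\sum_i\varepsilon_iZ_i\Bigr\|_2\ge t\Bigr)\le2Le^{-t^2/(2v)},\qquad v=\max\Bigl(\Bigl\|\sum_iZ_iZ_i^T\Bigr\|_2,\Bigl\|\sum_iZ_i^TZ_i\Bigr\|_2\Bigr);
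\end{equation}
see~\cite{Tropp}. Second, let $Q$ be uniformly distributed on $SO(n)$, $n\ge3$, and let $F$ be $\Lambda$-Lipschitz for the Frobenius norm. Then, for an absolute constant $c_0>0$~\cite[Ch.~5]{Meckes},
\begin{equation}\label{eq:haar}
\mathbb P\bigl(|F(Q)-\mathbb EF(Q)|>t\Lambda\bigr)\le2e^{-c_0nt^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Write $\alpha=2-2\theta=2/(1+\gamma)$. For the upper bound, apply Theorem~\ref{thm:upper} with $\eta=(1-\gamma)/\log k$, taking for $W$ the ages of the pivots of quality below $\beta$. Then $\kappa=1/(2\log\alpha)+O(1/\log k)$ and $1+\gamma=1/(1-\theta)$, and the bound follows.

For the lower bound, let $W=\{j\ge1:\lfloor\theta j\rfloor>\lfloor\theta(j-1)\rfloor\}$. Then $|W\cap[1,\ell]|=\lfloor\theta\ell\rfloor$, and any $L$ consecutive ages include at least $\theta L-1$ elements of $W$.

\emph{Step 1: triangular factors.} Let $\Pi_q$ be the projection onto the coordinates with index larger than $q$. For real lower triangular matrices $X$ and $Y$ of order $m$, put $T_q=X\Pi_qY^T$, and give the index $l$ the age $m-l$. Call $(X,Y)$ \emph{valid} if
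\begin{itemize}
\item $X_{mm}Y_{mm}=1$;
\item the rows of $X$ and $Y$ with age in $W$ are zero;
\item $X_{ll}Y_{ll}\ge\beta\|T_{l-1}\|_{\max}$ and $X_{ll}Y_{ll}>0$ for all other $l<m$.
\end{itemize}
Given a valid pair, replace the zero diagonal entries of $X$ and $Y$ by $\epsilon>0$. Then GE on $A=XY^T$ with diagonal pivots gives $A^{(q)}=X\Pi_qY^T$. The replacement alters $T_q$ only in the rows and columns with age in $W$, whose entries change from $0$ to $O(\epsilon)$. For small $\epsilon$, the pivots with age outside $W$ therefore have quality at least $\beta$. We can also add initial steps of quality $1$ by passing to $(\|A\|_{\max}I)\oplus A$. Letting $\epsilon\to0$, we see that a valid pair with $m\le k+1$ and $\|T_0\|_2\le s$ gives
\begin{equation}\label{eq:valid}
G_k(\beta,\theta)\ge1/s.
\end{equation}

\emph{Step 2: enlarging a valid pair.} Put $f_n=n^{-1/2}\log n$. Say that a valid pair has \emph{type} $(n,s)$ if its order is $m\le n^2$ and $S=XY^T$ satisfies
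\[
\operatorname{rank}S\le n,\qquad \|S\|_2\le s,\qquad \|S\|_{\max}\le f_ns.
\]
Given such a pair, we construct one of order $m+L$ and type $(n',s')$, where
\begin{equation}\label{eq:recursion}
L=n+\lceil n^{3/4}\rceil,\qquad n'=\lceil\alpha L\rceil+2,\qquad s'=s\sqrt{2\beta f_n}\,\log n.
\end{equation}
Throughout, $n\ge n_0$ for a sufficiently large absolute constant $n_0$, and we write $f=f_n$.

Let $d=\lceil n^{2/3}\rceil$. Let $E$ be the $L\times L$ matrix with entries $E_{il}=\pm d^{-1/2}$ for $1\le i-l\le d$ and zeros elsewhere, where the signs are random and independent. For $0\le q<L$, put
\[
P_q=(I+E)\Pi_q(I-E)^T=\Pi_q+E\Pi_q-\Pi_qE^T-E\Pi_qE^T.
\]
The first $q$ rows and columns of $P_q$ vanish, and
\begin{equation}\label{eq:diag}
(P_q)_{q+1+t,\,q+1+t}=\max(1-t/d,0)\le e^{-t/d},\qquad 0\le t<L-q.
\end{equation}
An off-diagonal entry of $P_q$ is the sum of one term of size at most $d^{-1/2}$ and at most $d$ independent terms $\pm1/d$. By Hoeffding's inequality, with probability tending to one all these entries are $O(\sqrt{(\log n)/d})$, for all $q$. Also, \eqref{eq:tropp} applies to $E$ with $v\le1$. We can thus fix signs such that
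\begin{equation}\label{eq:offdiag}
\|E\|_2=O(\sqrt{\log n}),\qquad |(P_q)_{il}|\le\sqrt f\quad\text{for all $q$ and all $i\ne l$}.
\end{equation}

Use the singular value decomposition to write $S=UV^T$, where $U$ and $V$ are $m\times n$ matrices, padded with zero columns if necessary, and $\|U\|_2,\|V\|_2\le\sqrt s$. Their columns lie in the ranges of $S$ and $S^T$, so their rows with age in $W$ vanish. For a random $Q\in SO(n)$, define the $m\times L$ matrices $B=[\,0\ \ UQ\,]$ and $C=[\,0\ \ VQ\,]$. Then $BC^T=S$.

The mean of $B\Pi_qC^T$ is $S$ times a number in $[0,1]$, and its entries are $2s$-Lipschitz functions of $Q$. The rows of $I\pm E$ have norm at most $\sqrt2$, so the entries of $(I+E)\Pi_qC^T$ and $B\Pi_q(I-E)^T$ are $\sqrt{2s}$-Lipschitz, with mean zero. Over all $q$ there are at most $n^6$ entries. By~\eqref{eq:haar} with $t=f/2$ and a union bound, we can fix $Q$ such that, for all $q$,
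\begin{equation}\label{eq:flat}
\begin{gathered}
\|S-B\Pi_qC^T\|_{\max}\le2fs,\\
\|(I+E)\Pi_qC^T\|_{\max}\le f\sqrt s,\qquad\|B\Pi_q(I-E)^T\|_{\max}\le f\sqrt s.
\end{gathered}
\end{equation}

Set $p=2\beta fs$ and $\pi_l=p\min(1,\sqrt f\,e^{(l-1)/d})$ for $1\le l\le L$. Then $p\sqrt f=\pi_1\le\pi_l\le p$ and $\pi_{l+t}\le e^{t/d}\pi_l$. Moreover, $\pi_l=p$ for $l>L-n$. Let $D$ be diagonal, with $D_{ll}=0$ if $m+L-l\in W$ and $D_{ll}=\sqrt{\pi_l}$ otherwise. The new pair is
\[
X'=\begin{pmatrix}D(I+E)&0\\-B&X\end{pmatrix},\qquad Y'=\begin{pmatrix}D(I-E)&0\\C&Y\end{pmatrix}.
\]
The old indices keep their ages, and all rows with age in $W$ vanish. For $q\ge L$ we have $T_q'=0\oplus T_{q-L}$, while for $q<L$,
\[
T'_q=\begin{pmatrix}DP_qD&D(I+E)\Pi_qC^T\\-B\Pi_q(I-E)^TD&S-B\Pi_qC^T\end{pmatrix}.
\]
By~\eqref{eq:diag} and~\eqref{eq:offdiag}, the entries of the leading block are at most $\pi_{q+1}$ in absolute value. By~\eqref{eq:flat}, those of the off-diagonal blocks are at most
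\[
f\sqrt{ps}=fs\sqrt{2\beta f}\le p\sqrt f/\beta\le\pi_{q+1}/\beta.
\]
The trailing block is zero if $q\le L-n$. Otherwise its entries are at most $2fs=\pi_{q+1}/\beta$. Since $X'_{ll}Y'_{ll}=\pi_l$ for each new index with age outside $W$, the new pair is valid.

It remains to check its type. The trailing block of $S'=T'_0$ is zero. At most $(1-\theta)L+1$ of its first $L$ rows are nonzero, and likewise for columns. Hence $\operatorname{rank}S'\le\alpha L+2\le n'$. Since $s'=\sqrt{ps}\log n$, $p\le2fs$, and $n<n'\le3n$, we have
\begin{align*}
\|S'\|_2&\le p(1+\|E\|_2)^2+\sqrt{ps}\,(1+\|E\|_2)\le s',\\
\|S'\|_{\max}&\le\max\bigl(p\sqrt f,\ f\sqrt{ps}\bigr)\le2f\sqrt{ps}=2s'/\sqrt n\le f_{n'}s'.
\end{align*}
Finally, $m+L\le n^2+2n\le(n')^2$.

\emph{Step 3: iteration.} The pair $X=Y=(1)$ has type $(n_0,1/f_{n_0})$. Repeating Step~2 gives valid pairs of order $m_i$ and type $(n_i,s_i)$. By~\eqref{eq:recursion},
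\[
\alpha n_i\le n_{i+1}\le\alpha n_i\bigl(1+O(n_i^{-1/4})\bigr).
\]
As $\alpha>1$, both $n_i$ and $m_i$ lie between constant multiples of $\alpha^i$, with constants that depend only on $\theta$. Consequently,
\[
\log(s_i/s_{i+1})=\tfrac12\lambda+\tfrac14\,i\log\alpha-O(\log(i+2)).
\]
The largest $I$ with $m_I\le k+1$ is $I=\log k/\log\alpha+O(1)$. Summing over $i<I$ and applying~\eqref{eq:valid} gives the lower bound.
\end{proof}

\subsubsection*{Example 3}
Take $\theta=0$, so that every pivot has quality at least $\beta$. The two bounds in Theorem~\ref{thm:two} then have the same main terms, and uniformly in $0<\beta\le1$,
\[
G(\beta,\ldots,\beta)=k^{\frac18\log_2k+O(\log\log k)}\;\beta^{-\frac12\log_2k+O(1)}.
\]
For example, a search that guarantees only $\beta=k^{-\delta}$ has worst growth $k^{(\frac18+\frac\delta2+o(1))\log_2k}$.

\subsubsection*{Example 4}
The experiment in~\cite{Townsend} makes a mistake of quality $1/10$ at every tenth step. Suppose instead that every tenth pivot is an arbitrary nonzero entry, and that the other pivots are exact. For $k\equiv9\pmod{10}$ the arbitrary pivots have ages $10,20,\ldots$, which is the set $W$ used above for $\theta=1/10$. For large $k$ of this form, the worst value of $\rho_k(A)$ lies between
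\[
k^{0.212\log k}\qquad\text{and}\qquad k^{0.237\log k}.
\]
Such mistakes do increase the worst growth, but it remains below Wilkinson's bound for GE with no mistakes.

For every $\theta<1/2$, Theorem~\ref{thm:two} determines the exponent of $1/\beta$ up to an additive constant. For $\theta>0$ it leaves a factor $1-\theta$ between the coefficients of $\log^2k$, and we do not know the exact coefficient.

\end{document}
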